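\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Reduced Ising Game with Unimodal Noise:\\ the Complete Graph Has the Largest Coercive Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The myopic dynamics of noisy binary choice (Ising) games is studied on arbitrary finite graphs, without annealed or mean-field approximations. The difference of the random utility shifts is assumed to have a bounded positive density. For the reduced (degree-normalised) game it is shown that, if this density is unimodal, then in the limit of large time, uniformly over all graphs, the expected choice of every agent lies between $\min(m_-,0)$ and $\max(m_+,0)$. Here $m_\pm$ are the extreme equilibria on the complete graph. For any noise that is not unimodal this bound fails at some values of the parameters. For unimodal noise, the expected time until a majority follows an external influence $H\neq0$ is bounded over all graphs if and only if $|H|$ exceeds the boundary $H^*$ of the complete-graph hysteresis range. Memory of the initial state can nevertheless survive beyond $H^*$. For Student noise with a small tail exponent and suitable parameters with $|H|>H^*$, graphs of bounded degree are constructed on which the static equilibrium is unique, while the dynamics has two states with exponentially long lifetimes.
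\end{abstract}

\newpage

\section{Introduction}

When agents gain from imitating their neighbours, a population can stay with one alternative although an external influence favours the other. The strength of influence needed to end such a lock-in in a time independent of the population size is the analogue of the coercive field of a magnet. The network of interactions is rarely known in detail, so it is of interest to find the strength that suffices on every network.

A standard setting for this problem is noisy binary choice. Its equilibria and dynamics on the complete graph were described in \cite{BrockDurlauf,BlumeDurlauf}, and its quantal response equilibria \cite{MP} on general graphs in \cite{LSS19}. Leonidov, Savvateev and Semenov \cite{LSS} analysed hysteresis for general noise in two versions of the game. In the Ising game an agent responds to the sum of the neighbours' choices, and in the reduced Ising game to their average. They found that, in the annealed approximation, the reduced game has the hysteresis loop of the complete graph, with the same range $|H|\le H^*$, whatever the degree distribution. For deterministic network equations with row-stochastic weights this loop is present on every network, see e.g. \cite{Boud}.

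In the stochastic game on a fixed graph there is no such universality. Neighbouring choices fluctuate and are correlated, and the speed at which a convention is abandoned depends strongly on the topology \cite{Ellison,MS}. The observation of \cite{LSS} thus suggests a question: \emph{does the equality found in the annealed approximation survive as an inequality, so that no graph resists an external influence better than the complete one?}

Two lines of earlier work are closest to this question. In statistical physics, Thompson \cite{Thompson} proved that the Curie--Weiss magnetisation bounds that of an Ising ferromagnet in a nonnegative field, see also \cite{Pearce,TH}. These results concern Gibbs measures, whereas Ising games in general have no detailed balance. In evolutionary game theory, Kreindler and Young found the threshold for fast adoption of a superior strategy in a well-mixed population \cite{KY13}. They then derived a topology-free \emph{sufficient} condition for it \cite{KY14}, using a martingale argument and a convex bound on the response function. As explained in subsection \ref{ss:loop}, a bound of this kind cannot reach $H^*$. Topology-free bounds for the different problem of irreversible adoption were obtained in \cite{ABPY}.

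The present paper answers the question in three steps. Throughout, the difference of the random utility shifts has a bounded positive density.

First, for unimodal noise we prove a mean-field bound that holds at all times, on all graphs and for both signs of $H$. For the reduced game it shows that each stable branch of the complete-graph loop, including its metastable part, is the exact extreme of the large-time expected choice over all graphs. For the Ising game the bound holds for the population average, with the coupling multiplied by the spectral radius of the graph. Unimodality is shown to be necessary for the bound to hold at all parameter values.

Second, we show that for the reduced game with unimodal noise the exact topology-free threshold for fast reversal of the majority is $H^*$.

Third, we show that the answer is negative if hysteresis is understood as any long-lived dependence on the initial state. For Student noise with a small tail exponent, such dependence occurs on graphs of bounded degree at some $|H|>H^*$.

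Section \ref{s:games} defines the games. Section \ref{s:static} collects the facts on static equilibria that are needed later. Section \ref{s:dyn} treats the dynamics on the complete graph, on arbitrary graphs, and then on the special graphs that mark the limits of the general bound. Section \ref{s:concl} contains the conclusions.

\section{Ising games and their noise}\label{s:games}

\subsection{The two games}

Let $\mathcal G$ be a finite simple undirected graph with $N$ vertices, adjacency matrix $(a_{ij})$ and degrees $k_i\ge1$. Agent $i$ chooses $s_i=\pm1$ and has the utility
\[
U_i(s_i)=\big[H+(Ws)_i\big]s_i+\epsilon_{s_i},\qquad (Ws)_i=\sum_j w_{ij}s_j .
\]
Following \cite{LSS}, for a coupling $J>0$ we take
\begin{itemize}
\item $w_{ij}=Ja_{ij}$ in the Ising game (IG);
\item $w_{ij}=Ja_{ij}/k_i$ in the reduced Ising game (RIG).
\end{itemize}
Several results hold for any matrix $W$ with nonnegative entries, and hence for weighted and directed networks. We write $\bar s=N^{-1}\sum_i s_i$ and $\one=(1,\dots,1)$. Inequalities between vectors, and scalar functions of vectors, are understood componentwise.

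\subsection{The response function}

The shifts $\epsilon_{\pm1}$ are independent and identically distributed, with scale $1/\beta$. Let $F$ be the distribution function of the symmetric variable $\beta(\epsilon_{-1}-\epsilon_{1})$. We always assume that its density $\Phi$ is bounded and positive. An agent facing the field $u=H+(Ws)_i$ has the mean choice
\[
f(u)=2F(2\beta u)-1 .
\]
The function $f$ is odd, strictly increasing and Lipschitz, and $f(+\infty)=1$.

We call the noise \emph{unimodal} if $\Phi$ is nonincreasing on $[0,\infty)$, that is, if $f$ is concave on $[0,\infty)$. All three noise families of \cite{LSS} are unimodal. Gumbel shifts give $f(u)=\tanh\beta u$. For Gaussian and Student shifts one can use Wintner's theorem that a convolution of symmetric unimodal laws is unimodal \cite{DJ}. The IG with Gumbel noise corresponds to the Ising model of statistical physics.

\section{Static equilibria}\label{s:static}

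A static (quantal response) equilibrium is a vector $m\in[-1,1]^N$ with $m=f(H+Wm)$.

\subsection{Static equilibria: complete graph}

For the RIG on the complete graph the homogeneous equilibria solve the generalised Curie--Weiss equation
\begin{equation}\label{CW}
m=f(H+Jm).
\end{equation}
Let $m_+(H)$ be its largest solution. The smallest one is $m_-(H)=-m_+(-H)$. By the intermediate value theorem, for $x\in[-1,1]$,
\begin{equation}\label{sub}
x\le f(H+Jx)\quad\Longrightarrow\quad x\le m_+(H).
\end{equation}
The boundary of the hysteresis range can be written as
\begin{equation}\label{Hstar}
H^*=\max_{u\ge0}\,\big[Jf(u)-u\big]\ge0 ,
\end{equation}
and we denote a maximiser by $u^*$. For $h>H^*$ put
\[
\gamma(h)=\frac{h-H^*}{J+h-H^*}\in(0,1).
\]

\begin{lemma}\label{l:static}
(a) $m_+(H)\ge0$ for $H\ge0$, and $m_+(H)>0$ for $-H^*\le H<0$.

(b) If $h>H^*$, then $f(Jx-h)\le(1-\gamma(h))\,x$ for all $x\ge0$.

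(c) If the noise is unimodal and $|H|>H^*$, then \eqref{CW} has only one solution.
\end{lemma}

\begin{proof}
(a) For $H\ge0$ use \eqref{sub} with $x=0$. For $-H^*\le H<0$ use it with $x=f(u^*)\ge H^*/J>0$, noting that $H+Jx=H+H^*+u^*\ge u^*$.

(b) Let $v=Jx-h$. The claim is trivial if $v\le0$. Otherwise \eqref{Hstar} gives
\[
Jx=v+h\ge Jf(v)+h-H^*\ge(J+h-H^*)f(v).
\]

(c) By symmetry let $H=-h$. The function $f(Jx-h)-x$ is negative at $0$, and by (b) also on $(0,1]$. On $[-1,0]$ it is convex and negative at the right endpoint, so it has at most one zero there.
\end{proof}

\subsection{Static equilibria: arbitrary graphs}

In the RIG on any graph, the largest component $x$ of an equilibrium satisfies $x\le f(H+Jx)$. By \eqref{sub} and symmetry, all components lie in $[m_-(H),m_+(H)]$. Conversely, $m_\pm(H)\one$ are equilibria. In particular, for unimodal noise and $|H|>H^*$ the RIG has a unique static equilibrium on every graph.

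\section{Dynamics}\label{s:dyn}

Each agent revises at the rings of an independent Poisson clock of rate one. At a revision the agent draws new utility shifts and best responds to the current choices of the others.

It is convenient to allow other response rules. Let $g:\mathbb R\to[-1,1]$ be nondecreasing. Attach to every ring an independent mark $V$, uniform on $[0,1]$. In the \emph{process with rule $g$} the revising agent $i$ chooses $+1$ if and only if $V\le\frac12[1+g((Ws)_i)]$. The game is the process with rule $f(H+\cdot)$. The means obey the exact equations
\begin{equation}\label{exact}
\frac{d}{dt}\E s_i=-\E s_i+\E\, g\big((Ws)_i\big).
\end{equation}

We use two standard comparison tools.

\emph{Monotone coupling} \cite{Liggett}. Run processes $s,s'$ with rules $g\le g'$ using the same clocks and marks. If $s(0)\le s'(0)$, then $s(t)\le s'(t)$ for all $t$, because every revision preserves the order.

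\emph{Comparison of equations.} Let $G$ be an order-preserving Lipschitz map, and let a continuous function $p$ satisfy
\begin{equation}\label{comp}
p(t)\le e^{-t}p(0)+\int_0^te^{-(t-r)}G(p(r))\,dr .
\end{equation}
This holds, for example, if $\dot p\le-p+G(p)$. If $\tilde p$ satisfies the reverse inequality and $p(0)\le\tilde p(0)$, then $p\le\tilde p$ at all times. This follows from Gronwall's lemma applied to $\max_i(p_i-\tilde p_i)_+$.

In particular, if $G$ takes values in $[-1,1]^N$, the solution of $\dot x=-x+G(x)$, $x(0)=\one$, lies above its own time shifts and above every fixed point of $G$. It therefore decreases to the largest fixed point.

\subsection{Dynamics on the complete graph}\label{ss:complete}

In the RIG on the complete graph every agent faces the field $H+J\bar s+O(1/N)$. Let $s(0)=\one$. By the law of large numbers for density-dependent Markov chains with Lipschitz drift \cite{Kurtz}, $\bar s(t)$ converges in probability as $N\to\infty$, uniformly on bounded time intervals, to the solution of
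\begin{equation}\label{MF}
\dot m=-m+f(H+Jm),\qquad m(0)=1 .
\end{equation}
This solution decreases to $m_+(H)$. For $-H^*\le H<0$ the limit is positive by Lemma \ref{l:static}. The time needed for a majority to choose $-1$ then tends to infinity in probability as $N\to\infty$.

\subsection{Dynamics on arbitrary graphs: the mean-field bound}

To close \eqref{exact} one would like to apply Jensen's inequality, but $f$ is convex on one half-line and concave on the other. The following elementary lemma shows that the inequality still holds if the random field dominates its own reflection.

Call $\psi:\mathbb R\to[-1,1]$ \emph{admissible} if it is odd, nondecreasing, Lipschitz, and concave on $[0,\infty)$. Write $\succeq$ for stochastic domination.

\begin{lemma}\label{l:jensen}
If $\psi$ is admissible and $X$ is a bounded random variable with $X\succeq-X$, then $\E\psi(X)\le\psi(\E X)$.
\end{lemma}

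\begin{proof}
We first check that
\begin{equation}\label{two}
\psi(a)+\psi(b)\le2\psi\Big(\frac{a+b}{2}\Big)\qquad\text{whenever }a+b\ge0 .
\end{equation}
For $a,b\ge0$ this is concavity. Otherwise, say $b<0$. A concave function on $[0,\infty)$ that vanishes at $0$ is subadditive. Hence
\[
\psi(a)+\psi(b)=\psi(a)-\psi(-b)\le\psi(a+b)\le2\psi\Big(\frac{a+b}2\Big).
\]

Let $Q$ be the quantile function of $X$, let $V$ be uniform on $[0,1]$, and put $X_1=Q(V)$, $X_2=Q(1-V)$. Both have the law of $X$. The quantile function of $-X$ equals $-Q(1-\cdot)$ almost everywhere, so $X\succeq-X$ gives $X_1+X_2\ge0$ almost surely. By \eqref{two} and Jensen's inequality on $[0,\infty)$,
\[
\E\psi(X)\le\E\psi\Big(\frac{X_1+X_2}{2}\Big)\le\psi(\E X).\qedhere
\]
\end{proof}

For $H\ge0$ the game started from $\one$ dominates its reflection at all times. For $H<0$, the case relevant to hysteresis, it does not. We handle this case by dominating the game with an \emph{unbiased} game that has a different admissible response.

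Let the noise be unimodal and let $h>0$. The ratio $f(u-h)/u$ is nonpositive for $0<u\le h$, positive for $u>h$, and tends to $0$ at infinity. It therefore attains its maximum $\zeta>0$ at some $u_0>h$. Define an odd function $\psi_h$ by
\begin{equation}\label{iron}
\psi_h(u)=\begin{cases}\zeta u,&0\le u\le u_0,\\ f(u-h),&u\ge u_0 .\end{cases}
\end{equation}

\begin{lemma}\label{l:iron}
The function $\psi_h$ is admissible, and $\psi_h(u)\ge f(u-h)$ for all $u\in\mathbb R$.
\end{lemma}

\begin{proof}
On $[u_0,\infty)$ the function $f(u-h)$ is concave and lies below $\zeta u$, with equality at $u_0$. Its right derivative at $u_0$ is thus at most $\zeta$, so $\psi_h$ is concave on $[0,\infty)$. The other conditions of admissibility are clear, as is the inequality for $u\ge0$.

By oddness, the inequality for negative arguments amounts to $\psi_h(u)\le f(u+h)$ for $u\ge0$. For $u\ge u_0$ this follows from monotonicity of $f$. On $[0,u_0]$ it holds at both endpoints, while its left side is linear and its right side is concave.
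\end{proof}

Now put
\[
g_H(u)=\begin{cases}f(H+u),&H\ge0,\\ \psi_{|H|}(u),&H<0 .\end{cases}
\]
In both cases $g_H\ge f(H+\cdot)$, and $g_H$ is nonnegative and concave on $[0,\infty)$.

\begin{theorem}\label{t:main}
Let the noise be unimodal, let $W$ be any nonnegative matrix and let $H\in\mathbb R$. For every initial state and all $t\ge0$ one has $\E s(t)\le x(t)$, where
\begin{equation}\label{xeq}
\dot x=-x+g_H(Wx),\qquad x(0)=\one .
\end{equation}
In particular, for $H\ge0$ the stationary expected choice of every agent is at most that agent's mean choice in the largest static equilibrium.
\end{theorem}

\begin{proof}
Write $g_H=\psi(H_0+\cdot)$, with $\psi$ admissible and $H_0=\max(H,0)$. Let $s'$ be the process with rule $g_H$ started from $\one$. By monotone coupling, $\E s(t)\le\E s'(t)$.

Since $\psi$ is odd, $-s'$ has the law of the process with rule $\psi(-H_0+\cdot)$ started from $-\one$. A second monotone coupling gives $s'(t)\succeq-s'(t)$. As $W$ and $H_0$ are nonnegative, each field $X_i=H_0+(Ws'(t))_i$ satisfies $X_i\succeq-X_i$. By \eqref{exact} and Lemma \ref{l:jensen},
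\[
\frac{d}{dt}\E s'\le-\E s'+g_H(W\,\E s').
\]
Comparison of equations gives $\E s'(t)\le x(t)$. For $H\ge0$ the fixed points of \eqref{xeq} are the static equilibria, and $x(t)$ decreases to the largest one.
\end{proof}

For the IG with Gumbel noise the last assertion is the classical mean-field bound for the Gibbs measure \cite{Thompson,Pearce,TH}. The proof above uses neither detailed balance nor symmetry of $W$.

\subsection{Dynamics on arbitrary graphs: hysteresis loop and waiting time}\label{ss:loop}

Let $y_H(t)\ge0$ solve the scalar equation
\begin{equation}\label{yeq}
\dot y=-y+g_H(Jy),\qquad y(0)=1 ,
\end{equation}
which does not involve the graph.

\begin{theorem}\label{t:loop}
Let the noise be unimodal.

(a) As $t\to\infty$, $y_H(t)$ decreases to $\max(m_+(H),0)$. If $H=-h<-H^*$, then $y_H(t)\le e^{-\gamma(h)t}$.

(b) Let $W$ be nonnegative with row sums at most $J$, as in the RIG on any graph. Then for every initial state, every agent $i$ and all $t\ge0$,
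\begin{equation}\label{env}
-y_{-H}(t)\le\E s_i(t)\le y_H(t).
\end{equation}

(c) In the IG on a graph whose adjacency matrix has largest eigenvalue $\lambda$, the bounds \eqref{env} hold for $\E\bar s(t)$, with $J$ replaced by $J\lambda$ in \eqref{yeq}.
\end{theorem}

\begin{proof}
(a) The limit $y_\infty\ge0$ is the largest solution of $y=g_H(Jy)$. For $H\ge0$ it is $m_+(H)$. Let $H=-h<0$. Comparison with \eqref{MF} gives $y_\infty\ge m_+(H)$.

Suppose that $y_\infty>0$. If $Jy_\infty<u_0$, then \eqref{iron} forces $\zeta J=1$, and $u_0/J=\psi_h(u_0)$ is a larger solution. This is impossible, so $Jy_\infty\ge u_0$. Then $y_\infty$ solves \eqref{CW}, and $y_\infty=m_+(H)$.

For $h>H^*$, Lemma \ref{l:static}(b) gives $\zeta J\le1-\gamma(h)$. Since $\psi_h(u)\le\zeta u$ for $u\ge0$, we get $\dot y\le-\gamma(h)y$.

(b) We have $g_H(Wy_H\one)\le g_H(Jy_H)\one$. Comparison of equations gives $x(t)\le y_H(t)\one$, and Theorem \ref{t:main} yields the upper bound. The lower bound follows on reversing the signs of $s$ and $H$.

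(c) Let $\|v\|^2=N^{-1}\sum_iv_i^2$. For a nonzero vector $v\ge0$, take a line $a+bu$ that lies above $g_H$ on $[0,\infty)$ and touches it at $u=\|v\|$. Then $a,b\ge0$, so
\[
\|g_H(v)\|\le\|a\one+bv\|\le a+b\|v\|=g_H(\|v\|).
\]
The resulting inequality also holds for $v=0$. The solution of \eqref{xeq} is nonnegative, and $\|Wx\|\le J\lambda\|x\|$. Hence $\|x(t)\|$ satisfies \eqref{comp} with $G(y)=g_H(J\lambda y)$. The upper bound follows from $\E\bar s(t)\le\|x(t)\|$, and the lower bound from symmetry.
\end{proof}

For the annealed adjacency matrix $k_ik_j/(N\langle k\rangle)$ one has $\lambda=\langle k^2\rangle/\langle k\rangle$. This is the factor that shifts the critical point of the IG in \cite{LSS}.

For the RIG with unimodal noise, Theorem \ref{t:loop}, Lemma \ref{l:static}(a) and subsection \ref{ss:complete} together give
\begin{equation}\label{sharp}
\lim_{t\to\infty}\ \sup_{\mathcal G,\,i,\,s(0)}\E s_i(t)=m_+(H)\qquad\text{for all }H\ge-H^* .
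\end{equation}
The upper branch of the complete-graph loop is thus the exact upper envelope over all graphs, up to and including its endpoint. The same holds, symmetrically, for the lower branch.

Beyond the endpoint, the expected choice of every agent takes the sign of $H$ in bounded time. To state this, let
\[
\tau=\inf\{t:\ H\bar s(t)>0\}
\]
be the first time at which a strict majority follows the external influence.

\begin{theorem}\label{t:wait}
Let the noise be unimodal and $H\ne0$. In the RIG,
\[
\sup_{\mathcal G,\,s(0)}\E\tau<\infty\quad\Longleftrightarrow\quad|H|>H^* .
\]
More precisely, for $h=|H|>H^*$ put $h'=(h+H^*)/2$ and
\[
\delta=\min_{|u|\le J}\big[f(u-h')-f(u-h)\big]\in(0,2),\qquad t_0=\frac{2}{\gamma(h)}\log\frac6\delta .
\]
Then for every nonnegative $W$ with row sums at most $J$, every initial state and every agent $i$,
\[
\operatorname{sign}(H)\,\E s_i(t)\ge\frac\delta2\quad\text{for all }t\ge t_0,\qquad\text{and}\qquad\E\tau\le\frac{2t_0}{\delta}.
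\]
\end{theorem}

\begin{proof}
By symmetry let $H=-h<0$. For $h\le H^*$ the supremum is infinite by subsection \ref{ss:complete}.

Let $h>H^*$. Couple the game $s$ with the game $s'$ that has external influence $-h'$ and the same initial state, so that $s\le s'$. By \eqref{exact}, $D=\E s_i'-\E s_i$ satisfies $\dot D\ge-D+\delta$, whence $D\ge\delta(1-e^{-t})$. Apply Theorem \ref{t:loop} to $s'$ and use $\gamma(h')\ge\gamma(h)/2$. This gives
\[
\E s_i(t)\le e^{-\gamma(h)t/2}-\delta(1-e^{-t}).
\]
For $t\ge t_0$ we have $e^{-t}\le e^{-\gamma(h)t/2}\le\delta/6<1/3$, so the right side is at most $-\delta/2$.

Since $\bar s\ge-1$, it follows that $\Prob(\bar s(t_0)<0)\ge\delta/2$ from every initial state. By the Markov property $\Prob(\tau>kt_0)\le(1-\delta/2)^k$. Summing over $k\ge0$ bounds $\E\tau$.
\end{proof}

As an example, take the coordination game with payoffs $1+\alpha$ and $1$ and logit response studied in \cite{KY13,KY14}. It is the RIG with Gumbel noise, $H=\alpha/4$ and $J=(2+\alpha)/4$. At the error rate $1/(1+e^\beta)=5\%$, the condition $H>H^*$ reads $\alpha>\alpha^*\approx0.74$. By Theorem \ref{t:wait}, this threshold of the well-mixed population is also the exact threshold for bounded waiting time on all networks.

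The idea of replacing an S-shaped response by an envelope is that of \cite{KY14}. With our signs, an ordinary Jensen argument needs a function $G(x)\ge f(Jx-h)$ that is concave on all of $[-1,1]$. Suppose that $H^*>0$ and put $m^*=m_+(-H^*)>0$. Then
\[
(1+m^*)\,G(0)\ge m^*f(-J-h)+f(Jm^*-h).
\]
At $h=H^*$ the right side equals $m^*[1+f(-J-h)]>0$, so it remains positive for $h$ somewhat larger than $H^*$. For these $h$ the solution of $\dot y=-y+G(y)$, $y(0)=1$, never reaches zero. Lemma \ref{l:jensen} avoids this loss because it needs concavity only on the positive half-line.

\subsection{Dynamics on a single edge: unimodality is necessary}

\begin{proposition}\label{p:conv}
If the noise is not unimodal, there are $J,H>0$ for which the stationary expected choice in the RIG on a single edge is strictly larger than $m_+(H)$, and $m_+(H)>0$.
\end{proposition}

\begin{proof}
Since $f$ is not concave on $[0,\infty)$, on some interval $[a,b]\subset[0,\infty)$ the difference between $f$ and its chord has a negative minimum. Let $u\in(a,b)$ be the largest minimiser and put $m=f(u)\in(0,1)$. Set $H=u-Jm$. Take $J$ so small that $H\pm J\in(a,b)$ and that $Jf$ has Lipschitz constant less than one. Then $m$ is the only solution of \eqref{CW}.

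On a single edge, \eqref{exact} shows that the common stationary mean of the two agents is the fixed point of the affine map
\[
\chi(x)=\frac{1+x}2f(H+J)+\frac{1-x}2f(H-J),
\]
whose slope is less than one. We have $u=\frac{1+m}2(H+J)+\frac{1-m}2(H-J)$ and $H+J>u$. The choice of $u$ therefore gives $\chi(m)>f(u)=m$, so the fixed point exceeds $m$.
\end{proof}

Thus \eqref{sharp} holds for all $J>0$ if and only if the noise is unimodal.

\subsection{Dynamics on expanders with leaves: memory beyond $H^*$}

For unimodal noise and $|H|>H^*$, the RIG has a unique static equilibrium and every agent soon leans towards the sign of $H$. One might expect the initial state to be forgotten quickly as well. We now show that this can fail.

Consider Student shifts, for which $\beta\epsilon$ has the density
\[
c_\mu(1+x^2)^{-(\mu+1)/2},\qquad c_\mu=\frac{\Gamma(\frac{\mu+1}2)}{\sqrt\pi\,\Gamma(\frac\mu2)} .
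\]
Our graphs consist of a $d$-regular graph on $n$ \emph{centres}, with $L$ leaves attached to each centre, so that $N=n(L+1)$. Let $C(t)$ be the average choice of the centres.

\begin{theorem}\label{t:memory}
For Student noise with sufficiently small $\mu>0$ there are $J>0$, $H<-H^*$, fixed integers $d,L$, constants $\nu$ and $c>0$, and connected graphs of the above form with $N\to\infty$, on which the RIG has the following properties.
\begin{itemize}
\item The static equilibrium is unique.
\item If $s(0)=\one$, then $C(t)\ge\nu+c$ for all $t\le e^{cN}$, with probability at least $1-e^{-cN}$.
\item If $s(0)=-\one$, then $C(t)\le\nu-c$ for all $t\le e^{cN}$, with probability at least $1-e^{-cN}$.
\end{itemize}
In particular, the mixing time is at least exponential in $N$.
\end{theorem}

The mechanism is as follows. A centre that happens to keep the choice $+1$ for a time of order $\log(1/\eta)$ brings the average of its leaves within $\eta$ of a fixed value. This has probability at least of order $\eta^{3/4}$, which is much larger than $\eta$. If that value puts the centre on the steep part of $f$, its mean choice is very sensitive to the other centres.

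Uniqueness of the static equilibrium was shown in Section \ref{s:static}. The rest of the proof has three steps.

\paragraph{Step 1: parameters.}
Rescaling $H$ and $J$, we may take $2\beta=1$. Then $f(u)=\Prob(|\xi-\xi'|\le u)$ for $u\ge0$, where $\xi,\xi'$ are independent with the above density. Put
\[
J=e^{1/\mu},\qquad\eta=J^{-1/2},
\]
and let $\mu\to0$. Since $c_\mu\sim\mu/2$, integration of the tail gives $\Prob(|\xi|>J^a)\to e^{-a}$ for every $a>0$. Thus $\log|\xi|/\log J$ and $\log|\xi'|/\log J$ converge in law to independent standard exponential variables. These are almost surely distinct, so $\log|\xi-\xi'|/\log J$ converges in law to their maximum. Hence, for fixed $a,b>0$,
\begin{equation}\label{lim}
f(bJ^a)\to(1-e^{-a})^2 .
\end{equation}

By \eqref{Hstar}, $f(u^*)\ge H^*/J\ge f(J^{0.95})-J^{-0.05}$. In view of \eqref{lim}, this forces $u^*\ge J^{0.9}$ for small $\mu$. Also $J-H^*\ge u^*$, so
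\[
f(J-H^*)-\frac{H^*}{J}\ge f(u^*)-\frac{H^*}J=\frac{u^*}J\ge J^{-0.1}.
\]
This is much larger than $\eta^{1/4}=J^{-1/8}$. Fix a small $\mu$, then take $H=-h$ with $h$ slightly larger than $H^*$, and put
\[
z=f(J-h),\qquad\Delta=z-h/J .
\]
Since $(1-e^{-1})^2<1/2$ and $(1-e^{-1/2})^2>1/8$, we obtain
\begin{equation}\label{par}
f(2J)\le\tfrac12,\qquad f(J\eta)\ge\tfrac18,\qquad\Delta\ge10^6\eta^{1/4}.
\end{equation}
In particular $0<h/J<z\le1/2$. Finally set
\[
\kappa=4\eta/\Delta,\qquad q=10^{-4}\eta^{3/4},
\]
so that $q\ge25\kappa$.

\paragraph{Step 2: one star in a constant environment.}
Let $\theta_0=\Delta/(1+z)$. For $\theta\in[\theta_0,1]$ put $\nu(\theta)=z-\Delta/\theta$. Then
\[
\nu(\theta_0)=-1,\qquad\nu(1)=h/J,\qquad\theta\kappa\ge2\eta .
\]
Define two processes $S^+$ and $S^-$ on a star with $L$ leaves. The leaves respond to the centre as in the game. The centre of $S^\pm$ responds, through $f$, to the field
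\begin{equation}\label{field}
-h+J\big[(1-\theta)Z+\theta(\nu(\theta)\pm\kappa)\big]=J\big[(1-\theta)(Z-z)\pm\theta\kappa\big],
\end{equation}
where $Z$ is the average choice of its leaves. This field is at most $2J$ in absolute value. By \eqref{par}, a mark $V\le1/4$ therefore always makes the centre choose $+1$.

\begin{lemma}\label{l:star}
Start $S^+$ from $-\one$ and $S^-$ from $\one$. There is a time $T$, depending only on $\eta$, with the following property. For every $L\ge16/\eta^2$ there is $\theta\in[\theta_0,1)$ for which the mean choices $M^\pm$ of the two centres at time $T$ satisfy
\[
M^+\ge\nu(\theta)+12\kappa,\qquad M^-\le\nu(\theta)-12\kappa .
\]
\end{lemma}

\begin{proof}
Fix any $\theta\in[\theta_0,1]$ and use the same clocks and marks for both stars. Call the pair \emph{ordered} if the choice of the centre in $S^-$ does not exceed that in $S^+$, and at most $\eta L$ leaves have a larger choice in $S^-$ than in $S^+$. In an ordered pair the leaf averages satisfy $Z^--Z^+\le2\eta\le\theta\kappa$, so the field \eqref{field} is larger in $S^+$. A revision of the centre or of a leaf thus keeps the pair ordered. Once ordered, it stays so.

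Let $\ell=\log(8/\eta)$ and divide time into windows of length $\ell+2$. Measuring time from the start of a window, call the window \emph{good} if the following three events occur.
\begin{enumerate}
\item The clock of the centre rings in $[0,1]$, and all its marks in $[0,\ell+1]$ are at most $1/4$.
\item This clock rings exactly once in $(\ell+1,\ell+2]$, at a time $t_*$, with a mark in $(7/16,9/16)$.
\item $|Y|+2R\le\eta$. Here $R$ is the fraction of leaves whose clocks do not ring in $(1,t_*)$, and $Y=L^{-1}\sum_j(Y_j-z)$ is a sum over the other leaves. The variable $Y_j=\pm1$ is the reply to a centre playing $+1$ prescribed by the last mark of leaf $j$ before $t_*$.
\end{enumerate}
These events depend only on the clocks and marks within the window, so different windows are good independently.

Given all the clocks and the marks of the centre, the $Y_j$ are independent with mean $z$. Conditionally on the first two events, the mean of $|Y|+2R$ is therefore at most $L^{-1/2}+2e^{-\ell}\le\eta/2$. By Markov's inequality the third event has conditional probability at least $1/2$. A window is thus good with probability at least
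\[
(1-e^{-1/4})\,e^{-3(\ell+1)/4}\cdot\frac{e^{-1}}8\cdot\frac12\ \ge\ q .
\]

In a good window both centres play $+1$ throughout $[1,t_*)$, whatever the state at its start. Just before $t_*$ the stars therefore differ in at most $RL\le\eta L$ leaves, and $|Z^\pm-z|\le\eta$. The field \eqref{field} is then at least $J\eta$ in $S^+$ and at most $-J\eta$ in $S^-$. By \eqref{par}, at time $t_*$ the centre of $S^+$ chooses $+1$ and that of $S^-$ chooses $-1$. They keep these choices until the window ends, and the pair is ordered from $t_*$ on.

Let $T$ be the total length of $k$ windows, where $(1-q)^k\le q/2$. At time $T$ the difference between the choices of the centres of $S^+$ and $S^-$ equals $2$ if the last window is good. It is nonnegative if any window is good. Hence
\[
M^+-M^-\ge2q-2(1-q)^k\ge q\ge25\kappa\qquad\text{for every }\theta\in[\theta_0,1].
\]

It remains to choose $\theta$. The function $\frac12(M^++M^-)-\nu(\theta)$ is continuous in $\theta$. It is nonnegative at $\theta_0$, where $\nu=-1$. At $\theta=1$ the centres ignore their leaves and have opposite fields and initial choices, so $M^++M^-=0$ and the function is negative. Any of its zeros has the required property.
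\end{proof}

\paragraph{Step 3: joining the stars.}
Take $L\ge16/\eta^2$ so large that $\Delta L/2\ge18T/\kappa^3$. This is possible because $T$ does not depend on $L$. Take $\theta$ from Lemma \ref{l:star} and write $\nu=\nu(\theta)$. Let $d$ be the least integer with $\theta'=d/(d+L)\ge\theta$. Then
\[
|\theta'-\theta|\le1/L,\qquad d\ge\theta L\ge18T/\kappa^3 .
\]

By Friedman's theorem \cite{Friedman}, for all large even $n$ there is a simple $d$-regular graph on $n$ vertices in which all adjacency eigenvalues except the top one have modulus at most $3\sqrt d$. Since $3\sqrt d<d$, it is connected. Use it as the graph of centres. If $X_i$ denotes the average choice of the $d$ centres adjacent to centre $i$, the eigenvalue bound gives, in every state,
\begin{equation}\label{expander}
\sum_i(X_i-C)^2\le9n/d .
\end{equation}

Start the game from $\one$, and let $\sigma$ be the first time at which $C<\nu+3\kappa$. Lemma \ref{l:star} implies $\nu+12\kappa\le1$, so $\sigma>0$. Call a revision of centre $i$ \emph{bad} if it occurs no later than $\sigma$ and $X_i<\nu+2\kappa$ just before it. By \eqref{expander}, bad revisions occur at total rate at most $9n/(d\kappa^2)$. Their number in a fixed interval of length at most $T$ is therefore dominated by a Poisson variable of mean $\kappa n/2$.

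Let $Z_i$ be the average choice of the leaves of centre $i$. We have $2/L\le\theta\kappa$. At any revision before $\sigma$ that is not bad, the field of centre $i$ therefore satisfies
\begin{equation}\label{dom}
-h+J\big[(1-\theta')Z_i+\theta'X_i\big]\ge-h+J\big[(1-\theta)Z_i+\theta(\nu+\kappa)\big].
\end{equation}

Fix a time $t$. On each star run an auxiliary copy of $S^+$, using the clocks and marks of that star. If $t\ge T$, start it from $-\one$ at time $t-T$. If $t<T$, start it from $\one$ at time $0$. The $n$ copies are independent, and each centre has mean at least $\nu+12\kappa$ at time $t$. For $t\ge T$ this is Lemma \ref{l:star}. For $t<T$ it holds because, by monotone coupling, the mean from $\one$ is nonincreasing in time and is at least the mean from $-\one$.

On the event $\sigma>t$, inequality \eqref{dom} shows that a star of the game dominates its auxiliary copy at time $t$, unless its centre has had a bad revision since the copy was started. By Hoeffding's inequality and the Poisson tail bound, outside an event of exponentially small probability the auxiliary centres have average at least $\nu+11\kappa$ and there are at most $\kappa n$ such bad revisions. Thus, for some $c_1>0$ independent of $n$ and $t$,
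\[
\Prob\big(\sigma>t,\ C(t)<\nu+9\kappa\big)\le2e^{-c_1n}.
\]

During $(t,t+\kappa]$ the centres revise at most $2\kappa n$ times, again outside an event of exponentially small probability. These revisions change $C$ by at most $4\kappa$. Decreasing $c_1$ if necessary, we get
\[
\Prob(t<\sigma\le t+\kappa)\le3e^{-c_1n}.
\]
Summing over $t=0,\kappa,2\kappa,\dots$ gives $\Prob(\sigma\le e^{c_1n/2})\le e^{-c_1n/3}$ for large $n$.

The same argument, with $S^-$ and the order reversed, shows that the game started from $-\one$ keeps $C\le\nu-3\kappa$, with the same bounds on time and probability. Since $N=n(L+1)$ with $L$ fixed, Theorem \ref{t:memory} follows for a sufficiently small $c>0$. \qed

\medskip

By Theorem \ref{t:wait}, in both of these long-lived states every agent has a negative expected choice after time $t_0$. The population follows the external influence in either case. What it remembers is how strongly it does so.

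\section{Conclusions}\label{s:concl}

For noise whose difference has a bounded positive density, the following has been proved.

\begin{itemize}
\item For unimodal noise, the expected choices on any network with nonnegative weights are bounded at all times by the solution of a closed deterministic equation. For $H\ge0$ this is the usual mean-field equation.
\item In the reduced Ising game, the stable branches of the complete-graph loop are the exact large-time envelope over all graphs. This holds for all couplings if and only if the noise is unimodal.
\item In the reduced game with unimodal noise, an influence $H\ne0$ wins a majority in uniformly bounded expected time on all graphs if and only if $|H|>H^*$.
\item For Student noise with a sufficiently small exponent, the reduced game can have two exponentially long-lived states at some $|H|>H^*$, although its static equilibrium is unique.
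\end{itemize}

We do not know whether the last phenomenon can occur in the reduced game with Gumbel or Gaussian noise. Nor do we know whether, inside the hysteresis range, the complete graph also maximises the exponential growth rate of the lifetime of the metastable state.

\end{document}
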